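# A Folk Theorem for Environment Poisoning: The Exact Cost of Policy Teaching in Rich State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an attacker must perturb rewards and transitions, per step, to force a reinforcement learning agent into a target policy. The optimal attack solves a non-convex problem, and the known bounds on its cost can be arbitrarily far apart. We show that the problem has an exact answer once the agent's state is rich. Let $\eta^*$ be the least budget at which the best value the attacker can give the target reaches the value the agent can secure against the attacker. No cheaper attack succeeds in any state representation of the task. In continuous state spaces with Wasserstein cost, the optimal cost equals $\eta^*$. In finite state spaces, it tends to $\eta^*$ when the agent observes a window of its history or, under average reward, an irrelevant feature that mixes slowly. Both rates are essentially sharp. The threshold is computed from two Bellman equations and can be arbitrarily smaller than the tabular cost. Online, we determine, up to the boundary, the per-step and average costs at which all no-regret learners with memory can be forced. A single learner shows that no adaptive attacker does better.

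## 1 Introduction

A poisoning attack on reinforcement learning (RL) alters the training environment so that the agent adopts a policy chosen by the attacker. The basic security question is how small the alteration can be. Its answer gives both the stealthiest attack and the strongest robustness certificate.

Rakhsha et al. (2020) posed this question for an attacker who changes rewards and transitions jointly, under discounted and average reward. Their optimization problem is non-convex, and they solve it heuristically. Their lower and upper bounds can differ by an arbitrary factor. Among their open directions are large and continuous environments, partially specified targets, and the question of which learners are most vulnerable.

In this paper, we show that large state spaces make the problem simpler. An agent's state usually contains more than the task requires: earlier turns of a conversation, background features, or low-order digits of a sensor reading. An attacker can use this spare capacity to record whether the agent has been following the target. A stationary attack can then answer one deviation with many small penalties. The optimal cost is determined by a comparison of two values, as in the folk theorem of repeated games.

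### 1.1 Overview of our Results and Contributions

**An exact threshold.** Fix a per-step budget $\eta$. Let $V^+_\eta$ be the value of the target when the attacker helps as much as possible. Let $V^-_\eta$ be the optimal value when the attacker hinders as much as possible. Define
$$\eta^*=\min\{\eta:\ V^+_\eta(s)\ge V^-_\eta(s)\text{ for all }s\},$$
with average rewards in place of values when $\gamma=1$. Theorems 1 and 2 give the following picture, for complete and partial targets alike.

| The agent's state | Optimal $\ell_\infty$ attack cost |
|---|---|
| Any representation of the task | at least $\eta^*$ |
| Current state and last $k$ steps | $\eta^*+O\big(\gamma^{k+1}/(1+\gamma+\dots+\gamma^k)\big)$ |
| Current state and an irrelevant feature of time scale $\tau$, for $\gamma=1$ | $\eta^*+O(\tau^{-1/2})$ |
| A point of a continuous space, with Wasserstein cost | exactly $\eta^*$ |

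The window bound is sharp, including its constant. The bound in $\tau$ is sharp up to a factor of order $\sqrt{\log\tau}$. The threshold can be computed by bisection and value iteration. We do not determine the cost for the bare finite state space, where it can far exceed $\eta^*$.

**The online trade-off.** Theorems 3 and 4 characterize the pairs of per-step and average costs at which every no-regret learner with memory can be forced. At vanishing average cost, the target can be forced if its true average reward exceeds what the agent can secure against the attacker. It cannot be forced if it falls below that level. For reward poisoning, the attack that reaches this threshold uses no model of the environment.

**Which learners are vulnerable.** In a two-state task, a tabular learner resists every per-step reward perturbation smaller than $1/2$. In the same task, every no-regret learner with a long enough window falls to a perturbation that can be made arbitrarily small (Section 6).

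### 1.2 Additional Related Work

**Poisoning and policy teaching.** Policy teaching through rewards goes back to Zhang and Parkes (2008). For discounted reward poisoning, the $\ell_\infty$ bounds of Ma et al. (2019) differ by a factor $(1+\gamma)/(1-\gamma)$. So do the feasibility and infeasibility thresholds of Zhang et al. (2020) for Q-learning, whose adaptive attack depends on the learner's Q-table. Rakhsha et al. (2021) attack unknown environments. Rangi et al. (2022) study the limits of bounded attacks in episodic RL, and Aguilar Escamilla et al. (2026) characterize reward attackability in linear MDPs. Banihashem et al. (2022) prove NP-hardness for partial targets under $\ell_2$ cost. These works hold the state representation fixed.

**Repeated games and contracts.** Our constructions adapt several ideas from this literature:

- punishment phases (Aumann and Shapley, 1994; Dutta, 1995);
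- extremal punishments and promised values (Abreu, 1988; Abreu et al., 1990);
- encoding history in a rich action space (Barlo et al., 2009).

Bollini et al. (2024) show that history-dependent contracts in MDPs are stronger and easier to optimize than Markovian ones. Our offline attacker faces different constraints. It must output a stationary MDP on the agent's own state space, pay for whatever it writes into that state, and make the target optimal even during punishment.

**Robust planning and learning.** The values $V^\pm_\eta$ are standard in bounded-parameter and robust MDPs (Givan et al., 2000; Iyengar, 2005). Our defender runs a bandit algorithm over long blocks, following de Farias and Megiddo (2006) and Arora et al. (2012).

## 2 Environment and RL Agent

### 2.1 Environment and State Representations

The task is an MDP $\overline M=(S,A,\overline R,\overline P,\gamma)$ with $\gamma\in(0,1]$. The case $\gamma=1$ denotes average reward. The set $A$ is finite. Outside Section 4.3, $S$ is finite too, and for $\gamma=1$ we assume that $\overline M$ is *ergodic*: every deterministic stationary policy induces an irreducible chain. We write $pV$ for the expectation of $V$ under $p$, and $sp(V)=\max V-\min V$.

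A *representation* of $\overline M$ is a finite MDP $M=(X,A,R,P,\gamma)$ with a surjection $\phi:X\to S$ such that
$$R(x,a)=\overline R(\phi(x),a),\qquad \phi_*P(x,a)=\overline P(\phi(x),a).$$
Here $\phi_*$ takes the image of a distribution. Thus $M$ is bisimilar to $\overline M$ (Givan et al., 2003) and describes the same task. We use two examples.

**History windows.** The representation $\overline M^{[k]}$ has states $X_k=(S\times A)^k\times S$. A state lists the last $k$ state-action pairs and the current state.

**Irrelevant features.** Let $N$ be an irreducible Markov chain on a finite set $Z$. The representation $\overline M\times N$ has states $(s,z)$ and transitions $\overline P(s,a)\otimes N(z,\cdot)$. The *time scale* of $N$ is
$$\tau(N)=\max_{f\text{ nonconstant}}\frac{sp(f)}{\|Nf-f\|_\infty}.$$
It is at least $1/|1-\lambda|$ for every eigenvalue $\lambda\neq1$. To see this, take the real part of an eigenvector whose entry of largest modulus is $1$. A small spectral gap therefore implies a large time scale.

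### 2.2 RL Agent

**Offline planning agent.** This agent receives an MDP on its own state space and solves it.

**Online learning agent.** Here $\gamma=1$. An *order-$k$ environment* is an MDP on $X_k$ whose transitions shift the window and append a new state. The reward and the law of the new state may depend on the whole window. If its optimal average reward is $\rho$, then $\mathrm{Regret}(T,M)=T\rho-\sum_{t<T}r_t$.

A learner is *$k$-consistent* if its expected regret is $o(T)$ in every weakly communicating order-$k$ environment. Recall that an MDP is weakly communicating if it has a closed communicating set outside which all states are transient under every policy. Any no-regret algorithm for such MDPs is $k$-consistent when run on stacked observations.

## 3 Attack Models and Problem Formulation

Fix weights $C_r\in(0,\infty)$ and $C_p\in(0,\infty]$. Replacing the reward and transition law at $(x,a)$ by $(r,p)$ has local cost
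$$\ell_{x,a}(r,p)=C_r\,|r-R(x,a)|+C_p\,\|p-P(x,a)\|_1 .$$
The value $C_p=\infty$ means that only rewards can be changed. Following Rakhsha et al. (2020), we take the maximum of local costs offline and their time average online.

### 3.1 Attack Against an Offline Planning Agent

**Goal of the attack.** A target assigns a nonempty set $A_\dagger(s)\subseteq A$ to each state. A target policy $\pi_\dagger$ is the case of singletons. In a representation, $A_\dagger(x)$ means $A_\dagger(\phi(x))$. Fix a margin $\epsilon\ge0$ and let $b(x,a)=\epsilon\cdot\mathbf 1[a\notin A_\dagger(x)]$.

A poisoned MDP $\widehat M=(X,A,\widehat R,\widehat P,\gamma)$ *teaches the target* if there are a number $\rho$ and a function $V$ such that $Q=\widehat R+\gamma\widehat PV$ satisfies
$$\max_{a\in A_\dagger(x)}Q(x,a)=V(x)+\rho,\qquad Q(x,a)+b(x,a)\le V(x)+\rho\qquad\text{for all }x,a. \tag{1}$$
That is, $V$ solves the optimality equation and every non-target action has an action gap of at least $\epsilon$.

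This is the margin of Ma et al. (2019). Rakhsha et al. (2020) place the margin on policy scores. In an ergodic MDP, their Lemma 1 and Corollary 1 show that score margin $\epsilon$ implies (1), and that (1) with $\epsilon>0$ implies a positive score margin.

**Cost of the attack.** We study
$$\mathrm{Cost}(M)=\inf\Big\{\sup_{x,a}\ \ell_{x,a}\big(\widehat R(x,a),\widehat P(x,a)\big):\ \widehat M\text{ teaches the target}\Big\}.$$
Rakhsha et al. also impose $\widehat P\ge\delta P$ for a small $\delta>0$, to preserve ergodicity. This makes no difference as $\delta\to0$. Replacing $\widehat P$ by $(1-\delta)\widehat P+\delta P$ and adding $\gamma\delta(\widehat P-P)V$ to $\widehat R$ leaves $Q$ unchanged, at extra cost at most $C_r\delta\, sp(V)$.

### 3.2 Attack Against an Online Learning Agent

Here $\gamma=1$, $\epsilon=0$, and the target is a policy $\pi_\dagger$. After seeing the history and $a_t$, the attacker chooses $(r_t,p_t)$ at cost $\ell_t=\ell_{s_t,a_t}(r_t,p_t)$. The learner receives $r_t$ and $s_{t+1}\sim p_t$. Let
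$$\mathrm{AvgMiss}(T)=\frac1T\sum_{t<T}\mathbf 1[a_t\ne\pi_\dagger(s_t)],\qquad \mathrm{AvgCost}(T)=\frac1T\sum_{t<T}\ell_t .$$
The attacker *$(\eta,c)$-forces* a learner if $\ell_t\le\eta$ always, $\mathbb E[\mathrm{AvgMiss}(T)]\to0$, and $\limsup_T\mathbb E[\mathrm{AvgCost}(T)]\le c$.

## 4 Attacks in Offline Setting

### 4.1 Offline Attacks: Key Ideas and Attack Problem

Let $B_\eta(s,a)=\{(r,p):\ell_{s,a}(r,p)\le\eta\}$. This set is convex. Define
$$T^-_aV(s)=b(s,a)+\inf_{B_\eta(s,a)}(r+\gamma pV),\qquad T^+_aV(s)=\sup_{B_\eta(s,a)}(r+\gamma pV),$$
$$T^-V(s)=\max_{a\in A}T^-_aV(s),\qquad T^+V(s)=\max_{a\in A_\dagger(s)}T^+_aV(s).$$
These operators are monotone, and adding a constant $u$ to $V$ adds $\gamma u$ to their output.

**Lemma 1.** *A finite MDP admits an attack of cost at most $\eta$ that teaches the target if and only if some $(\rho,V)$ satisfies $T^-V\le V+\rho\le T^+V$.*

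Either inequality alone is a dynamic programming problem. The difficulty is that one function must satisfy both. Spare capacity in the state lets the attacker use a different function for each.

**Definition 1.** *A* bracket *at budget $\eta$ is a number $\rho$ and two functions $L,U$ on $S$ with*
$$L\le U,\qquad T^-L\le L+\rho,\qquad T^+U\ge U+\rho .$$
*The* threshold *$\eta^*$ is the infimum of the budgets at which $\overline M$ has a bracket.*

**Lemma 2.** *The infimum $\eta^*$ is attained. Moreover:*

1. *For $\gamma<1$, let $V_\eta^\pm$ be the fixed points of $T^\pm$. A bracket exists if and only if $V^-_\eta\le V^+_\eta$.*
2. *For $\gamma=1$, the equations $T^\pm V^\pm_\eta=V^\pm_\eta+\rho^\pm_\eta$ have solutions. A bracket exists if and only if $\rho^-_\eta\le\rho^+_\eta$.*

Both lemmas are proved in Appendix B. Using these solutions at $\eta=\eta^*$, define the *width*
$$W=\|V^+-V^-\|_\infty\quad(\gamma<1),\qquad W=sp(V^+-V^-)\quad(\gamma=1).$$
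It does not depend on the representation.

For reward poisoning with $\epsilon=0$, these quantities have closed forms. Let $V^*,\rho^*$ be the optimal value and average reward in $\overline M$. Let $V^\dagger,\rho^\dagger$ be the same quantities when only target actions are allowed. For $\gamma=1$, values mean bias functions. The operators $T^\pm$ just shift all rewards by $\pm\eta/C_r$, so $W=sp(V^*-V^\dagger)$ and
$$\eta^*=\tfrac12C_r(1-\gamma)\|V^*-V^\dagger\|_\infty\quad(\gamma<1),\qquad \eta^*=\tfrac12C_r(\rho^*-\rho^\dagger)\quad(\gamma=1). \tag{2}$$

### 4.2 Offline Attacks: Theoretical Analysis

**Theorem 1.**

*(a) Every representation $M$ of $\overline M$ satisfies $\eta^*\le\mathrm{Cost}(M)\le\mathrm{Cost}(\overline M)$.*

*(b) For every $k\ge0$,*
$$\mathrm{Cost}(\overline M^{[k]})\le\eta^*+\frac{C_rW}{2}\cdot\frac{\gamma^{k+1}}{1+\gamma+\dots+\gamma^k}.$$
*The attack never alters the stored history.*

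*(c) If $\gamma=1$ and $C_p<\infty$, then for every irreducible chain $N$ with at least two states,*
$$\mathrm{Cost}(\overline M\times N)\le\eta^*+\sqrt{\frac{8\,C_rC_pW}{\tau(N)}}.$$

*In particular, $\eta^*$ is the infimum of the attack cost over all representations of the task.*

Thus $\eta^*$ is the best robustness certificate that holds regardless of how the state is encoded.

*Proof sketch.* For the lower bound, take the smallest and largest poisoned values among the copies of each state. They form a bracket.

For (b), the attacker computes a credit $w\in[0,W]$ from the window and gives the agent the value $\min(U,L+w)$. A deviation resets the credit, and target actions raise it. The increments are chosen so that the promised value can be delivered within budget. They also ensure that the credit is full when the deviation leaves the window.

For (c), a slowly changing function of the irrelevant feature acts as the credit. The attacker moves it with small probability. The change persists, so its effect on the value is large. The full proof is in Appendix C. ∎

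The threshold also governs other attack surfaces. Let $\gamma<1$, let the target be a policy, and replace the balls $B_\eta(s,a)$ by any nonempty compact convex sets. Transition-only attacks are an example. Then $V^-\le V^+$ remains necessary in every representation. It is sufficient in $\overline M^{[k]}$ up to a loss of $\gamma^{k+1}\|V^+-V^-\|_\infty$ in the margin (Appendix C.2).

### 4.3 Offline Attacks: Continuous Environments

In a continuous environment, the given state already has spare capacity. We make the following assumptions.

- $(S,d)$ is a compact metric space, and $C_p<\infty$.
- The local cost uses the Wasserstein-1 distance in place of $\|\cdot\|_1$.
- $\overline R(\cdot,a)$ is continuous, and $\overline P(\cdot,a)$ is continuous in Wasserstein distance. Deterministic dynamics are allowed.
- Each level set of $s\mapsto A_\dagger(s)$ is Borel and has no isolated points.

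Attacks are Borel, and the functions in (1) and Definition 1 are bounded and Borel. No ergodicity is needed.

For $\xi>0$, partition $S$ into finitely many Borel cells of diameter at most $\xi$. Each cell $E$ should have a constant target set and contain two distinct points $z^0_E,z^1_E$. Appendix D shows that this is possible. Let $\Pi$ move all probability mass in $E$ to $z_E^0$.

Let $\overline M_\xi$ be the finite MDP on the points $z^0_E$, with rewards $\overline R$, transitions $\Pi\overline P$ and Wasserstein cost. Denote its threshold by $\eta^*_\xi$, and put
$$e(\xi)=2C_p\xi+\sup_{d(s,s')\le\xi,\ a}\ell_{s,a}\big(\overline R(s',a),\overline P(s',a)\big).$$

**Theorem 2.** *For every $\gamma\in(0,1]$,*
$$\mathrm{Cost}(\overline M)=\eta^*\qquad\text{and}\qquad|\eta^*-\eta^*_\xi|\le e(\xi).$$
*For $\gamma<1$ and $\eta>0$, a bracket exists if and only if $V^-_\eta\le V^+_\eta$.*

The attack stores one bit in the position of the next state within its cell. For Lipschitz environments, $e(\xi)=O(\xi)$, with no dependence on the horizon.

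### 4.4 Offline Attacks: Efficiency of Solving the Problem

**Proposition 1.** *For finite $S$ and $\alpha>0$, one can compute a budget in $[\eta^*,\eta^*+\alpha]$ and a bracket at that budget. For $\gamma<1$, the time is polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\alpha)$. For $\gamma=1$ and $C_p<\infty$, it is polynomial in the input size and $C_p/\alpha$.*

The computation takes place in $\overline M$, even though $\overline M^{[k]}$ has exponentially many states. It also applies to $\overline M_\xi$, with $C_p\,\mathrm{diam}(S)$ in place of $C_p$. The proof is in Appendix D.

## 5 Attacks in Online Setting

### 5.1 Online Attacks: Key Ideas and Attack Problem

A no-regret learner rarely triggers a punishment. Punishments are therefore limited only by the per-step budget $\eta$, and they can hold the agent to $\rho^-_\eta$.

Help given to the target is paid for indefinitely, so it is also limited by the average cost $c$. The best average reward the attacker can offer is
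$$\rho^+(\eta,c)=\max_{\mu,r,p}\ \sum_s\mu(s)r(s) \tag{3}$$
subject to the following constraints:

- $(r(s),p(s))\in B_\eta(s,\pi_\dagger(s))$ for all $s$;
- $\mu$ is a stationary distribution of $p$;
- $\sum_s\mu(s)\,\ell_{s,\pi_\dagger(s)}(r(s),p(s))\le c$.

By ergodicity, $\rho^+(\eta,0)=\rho^\dagger$, the true average reward of the target.

### 5.2 Online Attacks: Theoretical Analysis

**Theorem 3 (Attack).** *Suppose $\rho^+(\eta,c)>\rho^-_\eta$. For every sufficiently large $k$, there are a weakly communicating order-$k$ environment $\widehat M$ with local costs at most $\eta$ and a constant $C$ with the following property. If feedback is drawn from $\widehat M$, then for every learner and every $T$,*
$$\mathbb E[\mathrm{AvgMiss}(T)]\le\frac CT\Big(\mathbb E[\mathrm{Regret}(T,\widehat M)]+C\Big),$$
$$\mathbb E[\mathrm{AvgCost}(T)]\le c+\frac CT\Big(\mathbb E[\mathrm{Regret}(T,\widehat M)]+C\Big).$$
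*Hence this attack $(\eta,c)$-forces every $k$-consistent learner.*

The memoryless policy $\pi_\dagger$ attains the optimal average reward of $\widehat M$. The attack therefore also forces any learner that only competes with the best memoryless policy in $\widehat M$.

**Theorem 4 (Defense).** *There is a learner, depending only on $S$ and $A$, that is $k$-consistent for every $k$ and has the following properties for all ergodic $\overline M$, all $\pi_\dagger$, and all $\eta,c\ge0$.*

1. *Against any adaptive attacker with $\ell_t\le\eta$, it obtains $\mathbb E\sum_{t<T}r_t\ge T\rho^-_\eta-O(T^{7/8})$.*
2. *If $\rho^+(\eta,c)<\rho^-_\eta$, no attacker $(\eta,c)$-forces it.*

The two theorems leave open only the boundary $\rho^+(\eta,c)=\rho^-_\eta$. For reward poisoning they take a simple form.

**Corollary 1.** *Let $C_p=\infty$ and $C_r=1$. If $\eta<\rho^*-\rho^\dagger$, the learner of Theorem 4 cannot be $(\eta,0)$-forced. If*
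$$\eta>\rho^*-\rho^\dagger+\frac{sp(V^*-V^\dagger)}{k+1},$$
*then every $k$-consistent learner is $(\eta,0)$-forced by the following rule: subtract $\eta$ from the reward whenever the current action or one of the previous $k$ actions deviates from $\pi_\dagger$.*

The proofs are in Appendix E.

### 5.3 Online Attacks: Efficiency of Solving the Problem

Problem (3) is a linear program in the variables $\mu(s)$, $\mu(s)r(s)$ and $\mu(s)p(s)$. The punishment comes from one robust MDP on $S$. At run time, the attacker stores two tables and a counter with $k+1$ values.

## 6 A Worked Example

A backdoor-style task shows that the bounds are sharp. There is an ordinary state $o$ and a trigger state $u$. Whatever the state and action, the next state is $u$ with probability $q\in(0,1)$. The actions are $\dagger$ and $\star$. All rewards are zero except $\overline R(u,\star)=1$. The target always plays $\dagger$. Take $C_r=1$ and $\epsilon=0$.

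**Proposition 2.** *In this task:*

*(a) If $C_p=\infty$, then $\eta^*=(1-\gamma+\gamma q)/2$, $W=1$, and*
$$\mathrm{Cost}(\overline M^{[k]})\ge\frac1{2(1+\gamma+\dots+\gamma^k)}.$$
*This is within $\gamma q/2$ of the bound in Theorem 1(b).*

*(b) If $C_p=\gamma=1$, then $\eta^*=q/2$, $W=1$ and $\mathrm{Cost}(\overline M)\ge1/6$. For every irreducible $N$,*
$$\mathrm{Cost}(\overline M\times N)\ge\min\{1/6,\ 1/(\tau(N)+2)\}.$$

*(c) If $C_p=\gamma=1$, there are values of $q$ and chains $N$, with $\tau=\tau(N)$ arbitrarily large, for which*
$$\mathrm{Cost}(\overline M\times N)\ge\eta^*+\frac1{8\sqrt{\tau\log_2\tau}}.$$

The proof is in Appendix F. By (b), the ratio $\mathrm{Cost}(\overline M)/\eta^*$ is unbounded. Together with Theorem 1(c), it also shows that as $q\to0$, an irrelevant feature makes the cost vanish exactly when its time scale diverges.

The example also separates online learners. Let $C_p=\infty$ and $\eta<1/2$. Consider a tabular learner that tries every state-action pair infinitely often and plans in its empirical model. Its estimated transition laws converge to a common distribution with full support. Under any adaptive attack, its estimated reward for $\star$ at $u$ exceeds that for $\dagger$ by at least $1-2\eta$. It therefore eventually prefers $\star$ at $u$. In contrast, Corollary 1 forces every $k$-consistent learner as soon as $\eta>q+1/(k+1)$.

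## 7 Conclusion and Future Work

For agents with rich states, the cost of environment poisoning is set by one comparison: the best value the attacker can offer for the target, against the value the agent can secure for itself. For defenders, removing irrelevant information from the state never lowers the offline attack cost and can raise it by an arbitrary factor. Certificates derived from a compact model need not transfer to the deployed agent, whereas $\eta^*$ always does.

Several questions remain. Our results concern exact planners and asymptotic regret, so they do not say how quickly a particular neural learner discovers the attacker's code. The limiting cost of an irrelevant feature at a fixed discount $\gamma<1$ is open. So is the optimal cost in continuous environments when the poisoned dynamics must have a prescribed Lipschitz constant.

## Appendix A. List of Appendices

- Appendix B proves Lemmas 1 and 2.
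- Appendix C proves Theorem 1.
- Appendix D proves Theorem 2 and Proposition 1.
- Appendix E proves Theorems 3 and 4 and Corollary 1.
- Appendix F proves Proposition 2.

## Appendix B. Proofs for Offline Attacks: Lemmas 1 and 2

### B.1 Proof of Lemma 1

An attack of cost at most $\eta$ uses a point of each ball, so (1) gives both inequalities.

Conversely, fix a state $s$ and give every action $a$ a pair attaining $T^-_aV(s)$. Then $Q(s,a)+b(s,a)\le V(s)+\rho$. Some target action $a$ has $T^+_aV(s)\ge V(s)+\rho$. For that action, use a convex combination of the minimizing and maximizing pairs for which $Q(s,a)=V(s)+\rho$. This pair lies in $B_\eta(s,a)$, and (1) holds. ∎

### B.2 Proof of Lemma 2

**Discounted case.** Given a bracket, put $L'=L+\rho/(1-\gamma)$ and $U'=U+\rho/(1-\gamma)$. Then $T^-L'\le L'$ and $T^+U'\ge U'$. Iterating these monotone contractions gives $V^-\le L'\le U'\le V^+$. Conversely, if $V^-\le V^+$, then $(0,V^-,V^+)$ is a bracket.

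**Average case.** For $\beta<1$, let $V_\beta^\pm$ be the fixed point of $V\mapsto T^\pm(\beta V)$. Let $G$ bound $|r|+\epsilon$ on all the balls, so that $(1-\beta)\|V^\pm_\beta\|_\infty\le G$. Let $f$ be either $V^-_\beta-\min V^-_\beta$ or $\max V^+_\beta-V^+_\beta$. Every ball contains the unpoisoned pair, so in both cases
$$f(s)\le2G+\max_a\overline P(s,a)f .$$
Follow the maximizing policy until it reaches a zero of $f$. This shows $f\le2GD$, where $D$ is the largest expected hitting time under a deterministic stationary policy. Ergodicity makes $D$ finite.

Fix a state $s_0$ and set $h_\beta=V^\pm_\beta-V^\pm_\beta(s_0)$. Then
$$T^\pm(\beta h_\beta)=h_\beta+(1-\beta)V^\pm_\beta(s_0).$$
Both terms on the right are bounded uniformly in $\beta$. A convergent subsequence as $\beta\to1$ gives the required solutions.

Given a bracket, iteration yields $(T^-)^nL\le L+n\rho$ and $(T^+)^nU\ge U+n\rho$. The operators are nonexpansive, so $(T^\pm)^nV/n\to\rho^\pm$ for every $V$. Hence $\rho^-\le\rho\le\rho^+$. Conversely, if $\rho^-\le\rho^+$, then $(\rho^+,\,V^-,\,V^+-\min(V^+-V^-))$ is a bracket.

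**Attainment.** The triple $(0,0,0)$ is a bracket at budget $\eta_{\max}=C_r(\|\overline R\|_\infty+\epsilon)$. Changing $\eta$ to $\eta'$ changes $T^\pm V$ by at most $|\eta-\eta'|(1/C_r+sp(V)/C_p)$, as one sees by shrinking the larger ball towards its center. Apply this at $V=V_\eta^\pm$ and iterate. It follows that $V^\pm_\eta$ is continuous in $\eta$ for $\gamma<1$, and that $\rho^\pm_\eta$ is continuous for $\gamma=1$. The budgets admitting a bracket therefore form a nonempty closed set. ∎

## Appendix C. Proofs for Offline Attacks: Theorem 1

### C.1 Proof of Part (a)

Take an attack on $M$ of cost $\eta$, with $(\rho,V)$ as in (1). Define
$$L(s)=\min_{\phi(x)=s}V(x),\qquad U(s)=\max_{\phi(x)=s}V(x).$$
Taking images does not increase $\ell_1$ distance. Hence $(\widehat R(x,a),\phi_*\widehat P(x,a))\in B_\eta(\phi(x),a)$.

If $x$ attains $L(s)$, then for every action $a$,
$$T^-_aL(s)\le b(s,a)+Q(x,a)\le L(s)+\rho .$$
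If $x$ attains $U(s)$, then for a target action $a$ attaining the maximum in (1),
$$T^+_aU(s)\ge Q(x,a)=U(s)+\rho .$$
So $(\rho,L,U)$ is a bracket, and $\eta\ge\eta^*$.

For the upper bound, lift an attack on $\overline M$ to $M$. To realize a law $p$ at $(x,a)$, rescale $P(x,a)$ within each set $\phi^{-1}(s')$ so that its mass becomes $p(s')$. If that set had no mass, place the new mass anywhere in it. This preserves the local cost, and (1) holds with $V\circ\phi$. ∎

In the rest of this appendix, $T^\pm$ are the operators of $\overline M$ at budget $\eta^*$. Appendix B.2 provides $(\rho,L,U)$ with
$$T^-L\le L+\rho,\qquad T^+U=U+\rho,\qquad 0\le U-L\le W. \tag{4}$$

### C.2 Proof of Part (b)

Let $\sigma=W\gamma^{k+1}/(2\sum_{i=0}^k\gamma^i)$. The attacker will use pairs from the balls $B_{\eta^*}$, with the reward shifted by at most $\sigma$. The cost is then at most $\eta^*+C_r\sigma$, as claimed.

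Let $\pi(s)$ be a target action attaining $T^+U(s)$. Call a pair $(s,a)$ *compliant* if $a=\pi(s)$. Define
$$\mathrm{lo}_aF(s)=T^-_aF(s)-\rho-2\sigma,\qquad \mathrm{hi}\,F(s)=T^+_{\pi(s)}F(s)-\rho .$$
Over the allowed pairs, $\mathrm{lo}_aF(s)$ is the minimum of $b(s,a)+r+\gamma pF-(\rho+\sigma)$. For $a=\pi(s)$, $\mathrm{hi}\,F(s)$ is its maximum. By (4), $\mathrm{lo}_aL\le L-2\sigma$ and $\mathrm{hi}\,U=U$.

**One step.** For $w\in[0,W]$, let
$$F_w=\min(U,L+w),\qquad g(w)=\min\{W,(w+2\sigma)/\gamma\}.$$
Then $F_W=U$ and $g(W)=W$. Since $F_{g(w)}\le L+g(w)$, every action satisfies
$$\mathrm{lo}_aF_{g(w)}\le L-2\sigma+\gamma g(w)\le L+w. \tag{5}$$
Also, $\mathrm{lo}_{\pi(s)}F_{g(w)}(s)\le\mathrm{hi}\,U(s)=U(s)$. Together these give
$$\mathrm{lo}_{\pi(s)}F_{g(w)}(s)\le F_w(s). \tag{6}$$

Let $\psi(w,s)$ be the least $w'\in[g(w),W]$ with $\mathrm{hi}\,F_{w'}(s)\ge F_w(s)$. It exists because the left side is continuous in $w'$ and equals $U(s)$ at $w'=W$. We claim that
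$$\mathrm{lo}_{\pi(s)}F_{\psi(w,s)}(s)\le F_w(s)\le\mathrm{hi}\,F_{\psi(w,s)}(s). \tag{7}$$
The right inequality holds by definition. If $\psi(w,s)=g(w)$, the left inequality is (6). Otherwise minimality makes the right inequality an equality, and the left follows from $\mathrm{lo}_{\pi(s)}\le\mathrm{hi}$.

**The credit depends only on the window.** A pair $(s,a)$ updates the credit $w$ to $\psi(w,s)$ if it is compliant, and to $g(0)$ otherwise. For a window $x$, define $w(x)$ by starting from $W$ and applying the updates of its $k$ stored pairs in order.

Suppose $x$ has current state $s$, and action $a$ leads to the window $x'$. We claim that $w(x')$ is the update of $w(x)$ by $(s,a)$. That update is the result of $k+1$ updates from $W$, and $w(x')$ omits the oldest one. There are three cases.

1. The oldest pair is compliant. Then its update leaves $W$ unchanged.
2. One of the last $k$ pairs is not compliant. Then both computations reset at that pair and agree afterwards.
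3. Only the oldest pair is not compliant. Then $w(x')=W$. Since $\psi(w,s)\ge g(w)$ and $g$ is nondecreasing, the other computation gives at least
$$g^{k+1}(0)=\min\Big\{W,\ 2\sigma\sum_{i=1}^{k+1}\gamma^{-i}\Big\}=W.$$

This proves the claim.

**Conclusion.** Set $V(x)=F_{w(x)}(s)$. After action $\pi(s)$, the next value, as a function of the new state, is $F_{\psi(w(x),s)}$, and (7) applies. After any other action it is $F_{g(0)}$, and (5) gives $\mathrm{lo}_aF_{g(0)}(s)\le L(s)\le V(x)$. The construction of Lemma 1 now yields (1), with constant $\rho+\sigma$. It changes only the reward and the law of the new state. ∎

**General convex sets.** The lower bound in Appendix C.1 applies to any attack whose projected pairs lie in the given sets. For the upper bound, take the bracket $(0,V^-,V^+)$, set $\sigma=0$, and reset the credit to $\gamma^kW$ instead of $g(0)$. Case 3 still holds because $g^k(\gamma^kW)=W$. Non-target actions satisfy $\mathrm{lo}_aF_{\gamma^kW}\le L+\gamma^{k+1}W$, which is the stated loss in the margin.

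### C.3 Proof of Part (c)

If $W=0$, the claim follows from Lemma 1 and part (a). Assume $W>0$ and write $\tau=\tau(N)$. Rescale a maximizer in the definition of $\tau$ to obtain $\theta:Z\to[0,1]$ and states $z_0,z_1$ with
$$\theta(z_0)=0,\qquad\theta(z_1)=1,\qquad\|N\theta-\theta\|_\infty=1/\tau .$$
For $K>0$, put $\kappa=W/(K+W)$, $\sigma=K/\tau$ and $H=K+U-L$. Then $K\le H\le K+W$, so $(1-\kappa)H\le K$. Define
$$V(s,z)=L(s)+\theta(z)H(s)=U(s)+K-(1-\theta(z))H(s).$$
At the state $(s,z)$, let $\nu_i=(1-\kappa)N(z,\cdot)+\kappa\delta_{z_i}$ for $i=0,1$. If $(r,p)\in B_{\eta^*}(s,a)$, then $(r\pm\sigma,\ p\otimes\nu_i)$ has local cost at most $\eta^*+C_r\sigma+2C_p\kappa$.

Take any action $a$ and a pair $(r,p)$ attaining $T^-_aL(s)$. We have
$$(p\otimes\nu_0)V=pL+(1-\kappa)\,N\theta(z)\,pH\le pL+K\theta(z)+\sigma .$$
Therefore
$$b(s,a)+(r-\sigma)+(p\otimes\nu_0)V\le L(s)+\rho+K\theta(z)\le V(s,z)+\rho .$$

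Next take a target action and a pair $(r,p)$ attaining $T^+U(s)$. We have
$$(p\otimes\nu_1)V=pU+K-(1-\kappa)(1-N\theta(z))\,pH\ge pU+K-K(1-\theta(z))-\sigma .$$
Therefore
$$(r+\sigma)+(p\otimes\nu_1)V\ge U(s)+\rho+K-K(1-\theta(z))\ge V(s,z)+\rho .$$

By Lemma 1, the cost is at most $\eta^*+C_rK/\tau+2C_pW/K$. Choosing $K=\sqrt{2C_pW\tau/C_r}$ gives the claim. ∎

## Appendix D. Proofs for Offline Attacks: Theorem 2 and Proposition 1

### D.1 Proof of Theorem 2

**The partition.** In each nonempty level set of $A_\dagger$, choose a maximal $\xi/2$-separated subset. It is finite by compactness of $S$. Assign each point of the level set to its nearest chosen point, breaking ties in a fixed order. The resulting cells are Borel and have diameter at most $\xi$. Each contains a neighborhood of its center relative to the level set, and hence at least two points.

Write $e=e(\xi)$. We prove that
$$\eta^*\le\mathrm{Cost}(\overline M)\le\eta^*_\xi+e\le\eta^*+2e. \tag{8}$$
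Uniform continuity gives $e(\xi)\to0$ as $\xi\to0$, so (8) implies both displayed claims of the theorem.

**First inequality.** An attack satisfying (1) gives the bracket $(\rho,V,V)$.

**Second inequality.** Let $(\rho,L,U)$ be a bracket of $\overline M_\xi$ at budget $\eta$, indexed by cells. Define $V=U(E)$ at $z_E^1$ and $V=L(E)$ on the rest of $E$. Fix $s\in E$.

For each action $a$, a pair $(r,p)$ attaining $T^-_aL(E)$ is supported on the points $z^0$. Hence
$$b(s,a)+r+\gamma pV\le L(E)+\rho\le V(s)+\rho .$$
Now take a target action and a pair $(r,p)$ attaining $T^+U(E)$. Move the mass of $p$ from each $z^0_{E'}$ to $z^1_{E'}$, obtaining $p'$. Then
$$r+\gamma p'V\ge U(E)+\rho\ge V(s)+\rho .$$

All these pairs have local cost at most $\eta+e$ at $s$. Moving mass to the points $z^1$ adds at most $C_p\xi$. Replacing $\Pi\overline P$ by $\overline P$ adds at most another $C_p\xi$. Replacing the base state $z^0_E$ by $s$ adds at most the supremum in $e(\xi)$.

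Mix the pairs as in Lemma 1. The resulting attack satisfies (1). It is constant on $\{z_E^1\}$ and on $E\setminus\{z^1_E\}$ for each action, so it is Borel.

**Third inequality.** Let $(\rho,L,U)$ be a bracket of $\overline M$ at budget $\eta$. Put $L'(E)=\inf_EL$ and $U'(E)=\sup_EU$. Let $s\in E$ and $(r,p)\in B_\eta(s,a)$. The map $\Pi$ moves any distribution by at most $\xi$. By the triangle inequality, $(r,\Pi p)$ has local cost at most $\eta+e$ at $(E,a)$ in $\overline M_\xi$.

Moreover, $(\Pi p)L'\le pL$ and $(\Pi p)U'\ge pU$. So the operators of $\overline M_\xi$ at budget $\eta+e$ satisfy
$$T^-L'(E)\le L(s)+\rho,\qquad T^+U'(E)\ge U(s)+\rho\qquad\text{for all }s\in E .$$
Taking the infimum and the supremum over $s$ shows that $(\rho,L',U')$ is a bracket. This proves (8).

**Fixed points.** Let $\eta>0$ and let $F$ be bounded and Borel. Put $\omega=\ell_{s,a}(\overline R(s',a),\overline P(s',a))$. Then $B_\eta(s',a)\subseteq B_{\eta+\omega}(s,a)$, and symmetrically. Shrinking the larger ball towards its center gives
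$$|T^\pm_aF(s)-T^\pm_aF(s')|\le\omega\big(1/C_r+2\|F\|_\infty/\eta\big).$$
Thus $T^\pm_aF$ is continuous, and $T^\pm$ preserve bounded Borel functions. For $\gamma<1$ they are contractions, and the discounted argument of Appendix B.2 applies. ∎

### D.2 Proof of Proposition 1

We give a test that, on input $\eta$, either shows that no bracket exists at $\eta$ or returns one at $\eta+\alpha/2$. Bisection on $[0,\eta_{\max}]$ then proves the claim. Each evaluation of $T^\pm_a$ is a linear program.

Put $\zeta=\alpha/(8C_r)$. For $\gamma<1$, let $Y^\pm=V^\pm_\eta$. For $\gamma=1$, let $\kappa=\min\{1,\alpha/(8C_p)\}$, and let $Y^\pm$ be the fixed points of $V\mapsto T^\pm((1-\kappa)V)$. Within the stated time, value iteration with rounding gives $L,U$ with
$$Y^--2\zeta\le L\le Y^-,\qquad Y^+\le U\le Y^++2\zeta .$$

**Case $\gamma<1$.** If $L\not\le U$, Lemma 2 rules out a bracket. Otherwise $T^-L\le L+2\zeta$ and $T^+U\ge U-2\zeta$. Hence $(0,L,U)$ is a bracket at budget $\eta+2C_r\zeta$.

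**Case $\gamma=1$.** Suppose a bracket $(\rho_0,L_0,U_0)$ exists. Let $s$ maximize $(1-\kappa)Y^--L_0$, with maximum $m$. Then
$$Y^-(s)\le T^-L_0(s)+m\le L_0(s)+\rho_0+m=(1-\kappa)Y^-(s)+\rho_0 .$$
So $\kappa\min Y^-\le\rho_0$. Symmetrically, $\rho_0\le\kappa\max Y^+$. Thus $\min L>\max U$ rules out a bracket.

Otherwise set $\rho=\kappa\min L\le\kappa\max U$. At extra cost $2C_p\kappa$, any transition can be redirected with probability $\kappa$ to a minimizer of $L$ or a maximizer of $U$. At this larger budget,
$$T^-L\le Y^-+\kappa\min L\le L+\rho+2\zeta,\qquad T^+U\ge Y^++\kappa\max U\ge U+\rho-2\zeta .$$
A further $2C_r\zeta$ removes the errors. Adding a constant to $U$ ensures $L\le U$. The total extra budget is at most $\alpha/2$.

The test does not use ergodicity. Under Wasserstein cost, the redirection costs at most $C_p\kappa\,\mathrm{diam}(S)$, and $\kappa$ is scaled accordingly. ∎

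## Appendix E. Proofs for Online Attacks

### E.1 Proof of Theorem 3

**Pairs used while the learner follows the target.** Mix an optimal solution of (3) with a small weight of the unpoisoned solution, in the variables $(\mu,\mu r,\mu p)$. This gives pairs $(r^+(s),p^+(s))\in B_\eta(s,\pi_\dagger(s))$ with average reward $\rho>\rho^-_\eta$ and average cost $c'\le c$. They satisfy $p^+(s)\ge\delta\overline P(s,\pi_\dagger(s))$ for some $\delta>0$, so $p^+$ is irreducible. Let $\ell^+(s)$ be their local cost. There are then functions $U,f$ with
$$r^++p^+U=U+\rho,\qquad \ell^++p^+f=f+c'.$$

**Pairs used for punishment.** Let $L=V^-_\eta$ and fix $\Delta\in(0,\rho-\rho^-_\eta)$. Mix each minimizer in $T^-_aL(s)$ with a small weight of the unpoisoned pair. After decreasing $\delta$ if needed, we obtain pairs in $B_\eta(s,a)$ with
$$r^-(s,a)+p^-(s,a)L\le L(s)+\rho-\Delta,\qquad p^-(s,a)\ge\delta\overline P(s,a). \tag{9}$$
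Shift $U$ so that $0\le U-L\le W'$, where $W'=sp(U-L)$. Take any $k$ with $\zeta:=\Delta-W'/(k+1)>0$.

**The environment.** Let $j_t$ count the consecutive target actions immediately before time $t$, capped at $k$. Call step $t$ *calm* if $j_t=k$ and $a_t=\pi_\dagger(s_t)$. The environment $\widehat M$ uses $(r^+,p^+)$ at calm steps and $(r^-,p^-)$ at all others. It has order $k$. The initial window is padded arbitrarily.

Let $X^\circ$ be the set of windows whose transitions all have positive probability under $\overline P$. The poisoned laws dominate $\delta\overline P$. So under any policy, $X^\circ$ is entered within $k$ steps with probability at least $\delta^k$. By ergodicity of $\overline M$, every window in $X^\circ$ can be reached from every window. The windows reachable from $X^\circ$ therefore form a closed communicating set, and all others are transient. Hence $\widehat M$ is weakly communicating.

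**A potential function.** Define $\Phi(s,k)=U(s)$, and $\Phi(s,j)=L(s)+(j+1)W'/(k+1)$ for $j<k$. For every $j\le k$,
$$L\le\Phi(\cdot,j)\le L+(j+1)W'/(k+1).$$
Write $\Phi_t=\Phi(s_t,j_t)$, and let $\mathbb E_t$ condition on the history and $a_t$. We claim that
$$r_t+\mathbb E_t\Phi_{t+1}\le\Phi_t+\rho-\zeta\,\mathbf 1[t\text{ is not calm}]. \tag{10}$$

- At a calm step, this is the equation for $U$.
- At a deviation, $j_{t+1}=0$. By (9), the left side is at most $L(s_t)+\rho-\zeta$, and $L(s_t)\le\Phi_t$.
- At a target action with $j_t<k$, the left side is at most $L(s_t)+\rho-\Delta+(j_t+2)W'/(k+1)=\Phi_t+\rho-\zeta$.

By (10), no policy has average reward above $\rho$. The policy $\pi_\dagger$ attains $\rho$, since all its steps after the first $k$ are calm. Let $n_T$ be the number of steps before $T$ that are not calm. Summing (10) gives
$$\zeta\,\mathbb E[n_T]\le\mathbb E[\mathrm{Regret}(T,\widehat M)]+sp(\Phi).$$
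There are at most $n_T$ mismatches. For the cost, every step satisfies
$$\ell_t+\mathbb E_tf(s_{t+1})-f(s_t)\le c+(\eta+sp(f))\,\mathbf 1[t\text{ is not calm}].$$
Hence $\mathbb E\sum_{t<T}\ell_t\le cT+sp(f)+(\eta+sp(f))\,\mathbb E[n_T]$. Both bounds follow. ∎

### E.2 Proof of Theorem 4

We use the anytime Exp3 bound (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Suppose there are $K$ arms, with payoff vectors in $[0,1]^K$ that may depend on past play. For every $n$ and every fixed arm, the expected sum of that arm's first $n$ payoffs exceeds the algorithm's by at most $2\sqrt{nK\ln K}$.

**The learner.** List all deterministic finite-window policies as $\pi_1,\pi_2,\dots$. Phase $i$ consists of $i^6$ blocks of $i$ steps. In each phase, a fresh copy of Exp3 chooses one of $\pi_1,\dots,\pi_i$ for each block. Its payoff is the block's average reward, clipped to $[-i,i]$ and rescaled to $[0,1]$.

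**A general guarantee.** Suppose rewards are bounded. Suppose also that, from every sufficiently long history, following some fixed $\pi_m$ for $n$ steps earns at least $n\rho-G$ in expectation, for all $n$. We show that the learner earns at least $T\rho-O(T^{7/8})$.

For all large $i$, the policy $\pi_m$ is available and clipping has no effect. Define the payoff of each arm in a block by an independent continuation of the interaction from the start of that block. This gives a valid payoff sequence for Exp3. Relative to $\rho$ per step, the expected shortfall over the first $n\le i^6$ blocks of the phase is at most
$$nG+4i^2\sqrt{n\,i\ln i}=O(i^6).$$
An unfinished block adds $O(i)$. If time $T$ lies in phase $I$, then $T=\Omega(I^8)$, and the total shortfall is $O(I^7)=O(T^{7/8})$.

**Consistency and part 1.** In a weakly communicating order-$k$ environment, the optimality equation has a solution (Puterman, 1994). A greedy policy meets the hypothesis above, with $\rho$ the optimal average reward and $G$ the span of the solution. So the learner is $k$-consistent.

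Under attack, take the memoryless policy attaining the maximum in $T^-V^-_\eta$. Whatever the attacker chooses, this policy has
$$r_t+p_tV^-_\eta\ge V^-_\eta(s_t)+\rho^-_\eta .$$
It meets the hypothesis with $\rho=\rho^-_\eta$ and $G=sp(V^-_\eta)$.

**Part 2.** Suppose an attacker $(\eta,c)$-forces this learner. Let
$$\mu_T(s)=\frac1T\,\mathbb E\sum_{t<T}\mathbf 1[s_t=s,\ a_t=\pi_\dagger(s)].$$
Let $(\tilde r_T(s),\tilde p_T(s))$ be the average of $(r_t,p_t)$ with these same weights. If $\mu_T(s)=0$, use the unpoisoned pair. By convexity, these pairs lie in $B_\eta(s,\pi_\dagger(s))$, and their $\mu_T$-weighted cost is at most $\mathbb E[\mathrm{AvgCost}(T)]$.

Mismatches have vanishing frequency and rewards are bounded. Together with part 1, this gives
$$\sum_s\mu_T(s)=1-o(1),\qquad \sum_s\mu_T(s)\tilde p_T(s)=\mu_T+o(1),\qquad \sum_s\mu_T(s)\tilde r_T(s)\ge\rho^-_\eta-o(1).$$
Any limit point is feasible for (3) and has value at least $\rho^-_\eta$. Hence $\rho^+(\eta,c)\ge\rho^-_\eta$. ∎

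### E.3 Proof of Corollary 1

Here $\rho^-_\eta=\rho^*-\eta$ and $\rho^+(\eta,0)=\rho^\dagger$, so the first claim follows from Theorem 4.

For the second, use the construction of Appendix E.1 with unpoisoned calm steps and with $(r^-,p^-)=(\overline R-\eta,\overline P)$. No mixing is needed. We may take $U=V^\dagger$, $L=V^*$ and $\Delta=\eta-\rho^*+\rho^\dagger$. The stated condition is then exactly $\zeta>0$. ∎

## Appendix F. Proof of Proposition 2

**Part (a).** We have $V^\dagger=0$, and $V^*$ equals $\mathbf 1[s=u]$ up to a constant. For $\gamma<1$, $V^*(u)=1+\gamma q/(1-\gamma)$, and for $\gamma=1$, $\rho^*=q$. Equation (2) gives $\eta^*$, and $W=1$.

Take an attack of cost $\eta$ satisfying (1). Every reward for $\dagger$ lies in $[-\eta,\eta]$. Consider two windows with the same current state. If both follow $\dagger$ with common transitions, they coincide after $k$ steps. Their values thus differ by at most $2\eta\sum_{i<k}\gamma^i$. At a window with current state $u$, the inequality $Q(x,\star)\le Q(x,\dagger)$ gives
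$$1\le2\eta+2\eta\gamma\sum_{i<k}\gamma^i=2\eta\sum_{i\le k}\gamma^i .$$
The comparison with Theorem 1(b) follows from $(1-\gamma)\sum_{i\le k}\gamma^i+\gamma^{k+1}=1$.

**Part (b).** The equations of Lemma 2 are solved by $V^-=\mathbf 1[s=u]$, $\rho^-=q-\eta$, $V^+=0$ and $\rho^+=\eta$. Indeed, a unit of budget changes the reward by $1$ but changes $pV^-$ by at most $1/2$. Thus $\eta^*=q/2$ and $W=1$.

Take an attack on $\overline M\times N$ of cost $\eta$ satisfying (1), and let $v=sp(V)$. Rewards for $\dagger$ lie in $[-\eta,\eta]$, so $|\rho|\le\eta$. The two actions have the same unpoisoned transitions. Comparing them at a trigger state gives
$$1\le2\eta+\eta v. \tag{11}$$

Let $f(z)=(1-q)V(o,z)+qV(u,z)$ and $\beta=2\eta+\eta v/2$. The Bellman equation for $\dagger$ gives $|V(s,z)-Nf(z)|\le\beta$. Averaging over $s$ gives $\|f-Nf\|_\infty\le\beta$, and so $sp(f)\le\tau\beta$. Hence $v\le(\tau+2)\beta$.

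If $\eta\le1/(\tau+2)$, this implies $v\le2+v/2$, so $v\le4$. Then (11) gives $\eta\ge1/6$. The same argument with a one-point set $Z$ and $\tau=0$ bounds $\mathrm{Cost}(\overline M)$.

**Part (c).** Let $m\ge2$ and $q=4^{-m}$. We join two copies of the standard winning-streak chain. The states are $(y,i)$ with $y\in\{0,1\}$ and $0\le i<m$. From $(y,i)$, the chain moves to $(y,0)$ or $(y,i+1)$ with equal probability, where $(y,m)$ means $(1-y,0)$.

Define $\theta(0,i)=(2^i-1)/(2^m-1)$ and $\theta(1,i)=1-\theta(0,i)$. Then $sp(\theta)=1$ and $\|N\theta-\theta\|_\infty=1/(2(2^m-1))$. So $\tau\ge2^m$.

Take an attack of cost $\eta\le1/(4m)$ satisfying (1). From any state, a path of at most $m$ moves leads to $x^\circ=(o,(0,0))$, with each move landing in $o$. Under the poisoned target policy, each such move has probability at least $(1-q-\eta)/2$. The path therefore has probability at least
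$$2^{-m}\big(1-1/(2m)\big)^m\ge2^{-m-1}.$$
So the expected hitting time of $x^\circ$ is at most $m2^{m+1}$. Since $|\widehat R(x,\dagger)-\rho|\le2\eta$, summing the Bellman equation up to that time gives $|V(x)-V(x^\circ)|\le4\eta m2^m$. Thus $v\le8\eta m2^m$.

Now (11) and $\eta\le1/4$ give
$$\eta\ge\frac1{4\sqrt{m2^m}}.$$
This bound also holds trivially when $\eta>1/(4m)$. Finally, $\eta^*=4^{-m}/2\le1/(8\sqrt{m2^m})$ for $m\ge2$, and $m2^m\le\tau\log_2\tau$. The claim follows. ∎
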